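\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotprod}[1]{\langle #1\rangle}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\SP}{\texttt{SP}\xspace}
\newcommand{\TAPS}{\texttt{TAPS}\xspace}
\newcommand{\MOTAPS}{\texttt{MOTAPS}\xspace}

\title{A Short Convergence Proof for the\\
Stochastic Polyak Stepsize with a Moving Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of the unifying convergence theorem of Gower, Defazio
and Rabbat for the stochastic Polyak method (\SP) and its variants with a fixed
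target (\TAPS) and a moving target (\MOTAPS). One use of the Cauchy--Schwarz
inequality gives the growth condition for all three methods, and one classical
recursion gives both the sublinear and the linear rate. The proof also covers
\MOTAPS with two independent learning rates, provided that
$\gamma+\gamma_\tau\le 1$. This includes its default parameters, which the
original analysis does not cover. The printed form of the theorem needs some
corrections, and we show by example that they are necessary.
\end{abstract}

\section{Introduction}

Let $f_1,\ldots,f_n:\R^d\to\R$ be differentiable losses, and suppose that
\begin{equation}\label{eq:main}
\min_{w\in\R^d}\; f(w):=\frac1n\sum_{i=1}^n f_i(w)
\end{equation}
has a solution $w^*$, with value $f^*:=f(w^*)$. A stochastic Polyak method sets
its stepsize by comparing a sampled loss with a target. Gower, Defazio and
Rabbat~\cite{GDR} study three such methods: \SP is given every $f_i(w^*)$,
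\TAPS is given only $f^*$, and \MOTAPS learns its target as it runs.

Their main result is a convergence theorem common to the three, with a
sublinear part and a linear part~\cite[Theorems 5.2 and 5.3]{GDR}. They write
each method as online stochastic gradient descent (SGD) on an auxiliary
function, verify a growth condition for each function in turn, and prove each
rate under a star-convexity hypothesis.

We work with the \emph{residuals} whose squares add up to the auxiliary
function. The growth constant is then just the sum of the squared lengths of
their gradients, which can be read off from the definitions. The entire proof
consists of Lemma~\ref{lem:growth} and Theorem~\ref{theo:main}, and uses no
outside result.

\subsection{Contributions}

\paragraph{One growth lemma.}
A single inequality replaces the three computations
in~\cite[Lemmas 2.1, 3.4 and 4.2]{GDR}. It holds for every dampening parameter
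$\lambda\in[0,1)$ and every pair of learning rates. The residuals also show that
the auxiliary problems are equivalent to~\eqref{eq:main}. For \MOTAPS this is
proved in~\cite[Lemma 4.1]{GDR} by solving the stationarity equations with the
Woodbury identity. Here it is the formula for the distance to a hyperplane.

\paragraph{One recursion.}
The sublinear rate, the linear rate and the nonnegativity of the contraction
factor have three separate arguments in~\cite{GDR}. We read all three off one
inequality. The step that produces it, expanding a squared distance, is
classical and is the same as in~\cite{GDR}. We have not shortened that step: the
saving in this part is that it is taken once.

\paragraph{Scope.}
We obtain both rates with the original constants, and also the resulting
complexity of \MOTAPS~\cite[Theorem 5.13]{GDR}. Our statement departs from the
printed one only where the latter is misprinted or false; see
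Appendix~\ref{sec:compare}. As in~\cite{GDR}, star-convexity of the auxiliary
function is a hypothesis. We do not study when it holds.

\subsection{Related Work}

The stepsize is due to Polyak~\cite{Polyak}, and stochastic versions are studied
in~\cite{BZK,LVLL}. The auxiliary functions below are those of~\cite{GDR}, whose
proof is the shortest earlier one that we know for all three methods. That paper
takes the online SGD viewpoint and its proof pattern from Yuan, Lazaric and
Gower~\cite{YLG}; see also~\cite{VBS}. Bounding a squared gradient by the loss
and then telescoping is older. It is used for square losses in~\cite{CLW} and
underlies the small-loss regret bounds of online learning~\cite{SST,Orabona}.

Later papers treat related methods with slack variables~\cite{GBGP,GGS}. In
particular, Garrigos, Gower and Schaipp~\cite{GGS} interpret two stepsizes as
SGD in a diagonal metric. Our rescaling of the target is the same device,
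applied to \MOTAPS. Orabona and D'Orazio~\cite{OD} unify several Polyak
stepsizes as gradient steps on the square of a fixed nonnegative convex
function. The residuals here change with time and may have either sign.

\section{Stochastic Polyak Steps with Fixed and Moving Targets}

We first recall the methods. Each has a learning rate $\gamma>0$ and draws
independent uniform indices $i=i_t\in\{1,\ldots,m\}$. Variables not mentioned in
an update stay unchanged. For \SP we have $m=n$ and, with the convention
$1/0=0$,
\begin{equation}\label{eq:sp}
w^{t+1}=w^t-\gamma\frac{f_i(w^t)-f_i(w^*)}{\norm{\nabla f_i(w^t)}^2}\nabla f_i(w^t).
\end{equation}
For \TAPS and \MOTAPS we have $m=n+1$. These methods keep a vector
$\alpha\in\R^n$, with mean $\ab$, and a target $\tau$. If $i\le n$, then
\begin{equation}\label{eq:data}
(w^{t+1},\alpha_i^{t+1})=(w^t,\alpha_i^t)
-\gamma\frac{f_i(w^t)-\alpha_i^t}{\norm{\nabla f_i(w^t)}^2+1}
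\big(\nabla f_i(w^t),\,-1\big).
\end{equation}
If $i=n+1$, then
\begin{equation}\label{eq:mean}
\alpha_j^{t+1}=\alpha_j^t-\gamma(\ab^t-\tau^t),\qquad j=1,\ldots,n.
\end{equation}
In \TAPS the target is the constant $f^*$. \MOTAPS has a second learning rate
$\gamma_\tau>0$ and a dampening parameter $\lambda\in[0,1)$, and
alongside~\eqref{eq:mean} it sets
\begin{equation}\label{eq:tau}
\tau^{t+1}=(1-\gamma_\tau)\tau^t+\gamma_\tau\frac{n}{n+\ell}\,\ab^t,
\qquad\text{where }\ell:=\frac{\lambda}{1-\lambda}.
\end{equation}

\subsection{The residual viewpoint}

Let $z=w$ for \SP and $z=(w,\alpha)$ for \TAPS. For \MOTAPS, rescale the target
and let
\[
z=(w,\alpha,\tau/s),\qquad s:=\sqrt{\frac{\gamma_\tau}{\gamma(n+\ell)}}.
\]
Thus the derivative in the last coordinate of $z$ is $s\,\partial_\tau$. At time
$t$, attach to each index $i$ the following residuals, whose denominators are
frozen at $w^t$.
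\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Method & Index & Residuals $\rho(z)$ & $\sum_\rho\norm{\nabla\rho(z^t)}^2$\\
\midrule
\SP & $i\le n$ & $(f_i(w)-f_i(w^*))/\norm{\nabla f_i(w^t)}$ & $1$ or $0$\\
\TAPS, \MOTAPS & $i\le n$ &
 $(f_i(w)-\alpha_i)/\sqrt{\norm{\nabla f_i(w^t)}^2+1}$ & $1$\\
\TAPS & $n+1$ & $\sqrt n\,(\ab-\tau)$ & $1$\\
\MOTAPS & $n+1$ & $\sqrt n\,(\ab-\tau)$ and $\sqrt\ell\,\tau$ & $1+ns^2+\ell s^2$\\
\bottomrule
\end{tabular}
\end{center}
Summing over the residuals of index $i$, put $h_{i,t}:=\frac12\sum_\rho\rho^2$,
and let $h_t:=\frac1m\sum_{i=1}^m h_{i,t}$. This is the auxiliary function
of~\cite{GDR}, divided by $1-\lambda$ in the case of \MOTAPS. All three methods
are the online SGD iteration
\begin{equation}\label{eq:sgd}
z^{t+1}=z^t-\gamma\nabla h_{i_t,t}(z^t).
\end{equation}
Indeed, since $\nabla h_{i,t}=\sum_\rho\rho\nabla\rho$, the $w$ and $\alpha$
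coordinates of~\eqref{eq:sgd} are \eqref{eq:sp}--\eqref{eq:mean}. For \MOTAPS
with $i=n+1$, the last coordinate reads
$\tau^{t+1}=\tau^t-\gamma s^2\big((n+\ell)\tau^t-n\ab^t\big)$, which
is~\eqref{eq:tau}.

\begin{lemma}[Growth]\label{lem:growth}
Let $G=1$ for \SP and \TAPS, and $G=1+\gamma_\tau/\gamma$ for \MOTAPS. Then
$\norm{\nabla h_{i,t}(z^t)}^2\le 2G\,h_{i,t}(z^t)$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
Every entry in the last column of the table is at most $G$. By Cauchy--Schwarz,
at $z^t$,
\[
\Big\lVert\sum_\rho\rho\nabla\rho\Big\rVert^2
\le\Big(\sum_\rho\rho^2\Big)\Big(\sum_\rho\norm{\nabla\rho}^2\Big)
\le 2G\,h_{i,t}.\qedhere
\]
\end{proof}

The next lemma explains why minimizing $h_t$ solves~\eqref{eq:main}. The rates
do not depend on it, so we prove it in Appendix~\ref{sec:missing}.

\begin{lemma}[Equivalence]\label{lem:equiv}
Let $c_t:=\frac2n+\frac1{n^2}\sum_{i=1}^n\norm{\nabla f_i(w^t)}^2$. For \TAPS,
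and for \MOTAPS with $\lambda>0$, we have respectively
\begin{equation}\label{eq:equiv}
\min_\alpha h_t=\frac{(f(w)-f^*)^2}{2(n+1)c_t}
\qquad\text{and}\qquad
\min_{\alpha,\tau}h_t=\frac{f(w)^2}{2(n+1)(c_t+1/\ell)}.
\end{equation}
In the second case assume also $f\ge0$. Then the $w$ component of a minimizer of
$h_t$ minimizes $f$, and that of a stationary point of $h_t$ is stationary
for $f$.
\end{lemma}

\section{Convergence Theory}

Now let~\eqref{eq:sgd} be run from a given $z^0$ on arbitrary differentiable
functions $h_{1,t},\ldots,h_{m,t}$ with mean $h_t$. These may depend on
$i_0,\ldots,i_{t-1}$, and $\E_t$ denotes expectation given those indices.
Lemma~\ref{lem:growth} shows that the three methods satisfy the following.

\begin{assumption}[Growth]\label{ass:growth}
For some $G>0$ and all $t$,
$\;\E_t\norm{\nabla h_{i_t,t}(z^t)}^2\le 2G\,h_t(z^t)$.
\end{assumption}

\subsection{General Convergence Theory}

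Fix a point $z^*$ and write
\[
r_t:=\E\norm{z^t-z^*}^2,\qquad \sigma_t:=\E\,h_t(z^*),\qquad
\delta_t:=\E\big[h_t(z^t)-h_t(z^*)\big].
\]
Assumption~\ref{ass:growth} forces $h_t(z^t)\ge0$, so $\delta_t\ge-\sigma_t$.

\begin{theorem}[Sublinear and linear convergence]\label{theo:main}
Let Assumption~\ref{ass:growth} hold, let $0<\gamma\le1/G$, and let $\mu\ge0$
satisfy $q:=1-\gamma\mu\ge0$. Suppose that along the iterates
\begin{equation}\label{eq:star}
h_t(z^*)\ge h_t(z^t)+\dotprod{\nabla h_t(z^t),z^*-z^t}+\frac\mu2\norm{z^*-z^t}^2.
\end{equation}
Then the following hold for every $k\ge1$.
\begin{enumerate}
\item[(i)] If $\gamma<1/G$, then
\[
\min_{0\le t<k}\delta_t\le\frac1k\sum_{t=0}^{k-1}\delta_t
\le\frac{r_0}{2\gamma(1-G\gamma)k}
+\frac{G\gamma}{1-G\gamma}\,\frac1k\sum_{t=0}^{k-1}\sigma_t.
\]
\item[(ii)] If $\gamma=1/G$, or if $\delta_t\ge0$ for all $t$, then
\[
r_k\le q^kr_0+2G\gamma^2\sum_{t=0}^{k-1}q^{k-1-t}\sigma_t.
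\]
In all cases this bound holds with $2\gamma$ in place of $2G\gamma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:sgd}, then~\eqref{eq:star} and Assumption~\ref{ass:growth},
\begin{align}
r_{t+1}&=r_t+2\gamma\,\E\dotprod{\nabla h_t(z^t),z^*-z^t}
 +\gamma^2\,\E\norm{\nabla h_{i_t,t}(z^t)}^2\nonumber\\
&\le q\,r_t-2\gamma\delta_t+2G\gamma^2(\delta_t+\sigma_t).\label{eq:step}
\end{align}
Iterating gives
\[
r_k+2\gamma(1-G\gamma)\sum_{t=0}^{k-1}q^{k-1-t}\delta_t
\;\le\;q^kr_0+2G\gamma^2\sum_{t=0}^{k-1}q^{k-1-t}\sigma_t.
\]
For (i), use this with $\mu=0$ and drop the first term on the left. For (ii),
drop the second term, or bound it below using $\delta_t\ge-\sigma_t$.
\end{proof}

For the three methods, $z^*$ is the point given by $w^*$,
$\alpha_i^*:=f_i(w^*)$ and $\tau^*:=f^*$. For them the condition $q\ge0$ holds
automatically, except in a trivial case where both sides of the bounds are zero
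(Lemma~\ref{lem:mu}). We therefore omit it from the corollaries.

\subsection{Convergence of \SP and \TAPS}

Here $G=1$ and every residual vanishes at $z^*$. Hence $\sigma_t=0$ and
$\delta_t\ge0$, and Theorem~\ref{theo:main} becomes the following.

\begin{corollary}\label{cor:sp}
If \SP or \TAPS satisfies~\eqref{eq:star}, then
\[
\sum_{t=0}^\infty\E\,h_t(z^t)\le\frac{r_0}{2\gamma(1-\gamma)}\quad\text{for }\gamma<1,
\qquad
r_k\le(1-\gamma\mu)^kr_0\quad\text{for }\gamma\le1.
\]
\end{corollary}

\subsection{Convergence of \MOTAPS}

Here $G\gamma=\gamma+\gamma_\tau$. Only the residual $\sqrt\ell\,\tau$ can be
nonzero at $z^*$, so $\sigma_t=\sigma:=\frac{\ell(f^*)^2}{2(n+1)}$. Using
$\sum_{j\ge0}q^j=1/(\gamma\mu)$ in Theorem~\ref{theo:main} gives the following.

\begin{corollary}[Two learning rates]\label{cor:motaps}
If \MOTAPS satisfies~\eqref{eq:star}, then
\begin{align}
\min_{0\le t<k}\delta_t&\le\frac{1}{1-\gamma-\gamma_\tau}
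\Big(\frac{r_0}{2\gamma k}+(\gamma+\gamma_\tau)\sigma\Big)
&&\text{for }\gamma+\gamma_\tau<1,\label{eq:mosub}\\
r_k&\le(1-\gamma\mu)^kr_0+\frac{2\sigma}{\mu}
&&\text{for }\gamma+\gamma_\tau\le1\text{ and }\mu>0.\nonumber
\end{align}
\end{corollary}

Note that $r_t$ and $\mu$ refer to the rescaled variable $z$. The defaults
$(\gamma,\gamma_\tau)=(0.9,0.1)$ of~\cite{GDR}, and the rule
$\gamma_\tau=1-\gamma$ chosen there from a grid search, both correspond exactly
to $\gamma=1/G$.

The theory in~\cite{GDR} treats the case $s=1$. It concerns SGD with a stepsize
$\eta$ on $\tilde h_t:=(1-\lambda)h_t$, which is \MOTAPS with
$\gamma=(1-\lambda)\eta$ and $\gamma_\tau=(n+\ell)\gamma$. In that normalization
our results read as follows.

\begin{corollary}[Coupled learning rates]\label{cor:coupled}
Let $s=1$ and $\tilde G:=1+(1-\lambda)n$. If $\lambda\le\frac{2n+1}{2n+3}$, one
may instead take $\tilde G:=(1-\lambda)(2n+1)$. If $\tilde h_t$
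satisfies~\eqref{eq:star}, then
\begin{align*}
\min_{0\le t<k}\E\big[\tilde h_t(z^t)-\tilde h_t(z^*)\big]
&\le\frac{2\tilde G r_0}{k}+\frac{\lambda(f^*)^2}{2(n+1)}
&&\text{for }\eta=\frac1{2\tilde G},\\
r_k&\le\Big(1-\frac\mu{\tilde G}\Big)^kr_0+\frac{\lambda(f^*)^2}{\mu(n+1)}
&&\text{for }\eta=\frac1{\tilde G}\text{ and }\mu>0.
\end{align*}
In the second bound, the first term is below $\epsilon/2$ once
$k>\frac{\tilde G}{\mu}\log\frac{2r_0}{\epsilon}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{theo:main} to $\tilde h_t$. By Lemma~\ref{lem:growth} its
growth constant is $(1-\lambda)(1+n+\ell)=1+(1-\lambda)n$. For the second choice
of $\tilde G$, the restriction on $\lambda$ says $2\ell\le2n+1$. If $a,b$ are
the two residuals of index $n+1$, then
\[
\norm{\nabla h_{n+1,t}}^2=a^2+(\sqrt n\,a-\sqrt\ell\,b)^2
\le(2n+1)a^2+2\ell b^2\le2(2n+1)h_{n+1,t},
\]
so $G=2n+1$ is also valid for $h_t$. The last claim follows from $1-x\le e^{-x}$.
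\end{proof}

The second choice of $\tilde G$ gives the rates
of~\cite[Corollaries 5.11 and 5.12, Theorem 5.13]{GDR}. The last display is the
estimate used there, and we include it only to reproduce those exact stepsizes
and constants. The first choice is smaller whenever $\lambda<n/(n+1)$.

\begin{remark}
Uncoupling the learning rates removes the factor $n$ from the sublinear bound.
Take $\gamma=\gamma_\tau=\frac14$ and the default start $\alpha^0=0$,
$\tau^0=0$. Let $D^2:=\norm{w^0-w^*}^2+\norm{\alpha^*}^2+(f^*)^2$ be the
unscaled squared distance to the solution. Since $s^{-2}=n+\ell$ and
$n(f^*)^2\le\norm{\alpha^*}^2$, we have $(1-\lambda)r_0\le2D^2$. So
if~\eqref{eq:star} holds along these iterates, then~\eqref{eq:mosub} gives the
first bound of Corollary~\ref{cor:coupled} with $8D^2/k$ in place of
$2\tilde GD^2/k$.
\end{remark}

\appendix
\part*{Appendix}

Appendix~\ref{sec:compare} accounts for the differences between our statements
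and those of~\cite{GDR}. Appendix~\ref{sec:missing} contains the two deferred
proofs.

\section{Comparing Theorem~\ref{theo:main} to the statements in~\cite{GDR}}
\label{sec:compare}

Parts (i) and (ii) correspond to Theorems 5.2 and 5.3 of~\cite{GDR}. The norm
in~\eqref{eq:star} is printed there without its square, although the proof uses
the square. There are three other differences. In the examples that justify
them, $z\in\R$ and $m=G=1$.

\paragraph{The sign of $\delta_t$.}
Theorem 5.3 claims the coefficient $2G\gamma^2$ for every $\gamma\le1/G$. Its
proof uses $(1-G\gamma)(h_t(z^t)-h_t(z^*))\ge0$, which the hypotheses do not
imply. Take $h_t(z)=z^2/2$, $\mu=1$, $z^0=0$, $z^*=1$ and $\gamma=1/2$. Then
$r_1=1$, while the claimed bound is $3/4$. Our bound with the coefficient
$2\gamma$ is an equality in this example for every $k$.

\paragraph{The indices.}
Theorem 5.2 takes its minimum and sum over $1\le t\le k$, and Theorem 5.3
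weights $\sigma_t$ by $q^t$ instead of $q^{k-1-t}$. Both fail in general. Let
$z^0=z^*=0$ and $\mu=1$. With $h_0=(z-1)^2/2$, $h_1=z^2/2$ and $\gamma=1/2$, we
get $\delta_1=1/8$ against a claimed bound of $0$. With $h_0$ and $h_1$
exchanged and $\gamma=1$, we get $r_2=1$ against a claimed bound of $0$.
The applications are unaffected. In all of them $\sigma_t$ is constant,
Corollary~\ref{cor:sp} covers any $k$ indices, and the \MOTAPS bound
in~\cite{GDR} includes $t=0$.

\paragraph{The sign of $q$.}
Theorem 5.3 does not state that $q\ge0$. For $h_t(z)=1+3z^2/2$, $\mu=3$,
$\gamma=1$ and $z^0=z^*=0$, its hypotheses hold and it asserts $r_2\le-2$.

\paragraph{The \MOTAPS statements.}
In~\cite{GDR} one symbol denotes both $\gamma$ and $\eta$, and the proofs
concern $\eta$. Corollary 5.12 is printed with $\eta=1/(2\tilde G)$, but is
restated and proved in the appendix there with $\eta=1/\tilde G$, which we follow.

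We do not recover Theorem 5.14 of~\cite{GDR}, which claims $r_t\to0$ for
stepsizes $\eta_t$ of order $1/t$, because it is false when $\lambda f^*\ne0$.
Indeed,
\[
\E\,\tau^{t+1}=\E\,\tau^t
-\frac{\eta_t}{n+1}\,\E\big[(1-\lambda)n(\tau^t-\ab^t)+\lambda\tau^t\big].
\]
If $r_t\to0$, the last expectation tends to $\lambda f^*$. Since
$\sum_t\eta_t=\infty$, the sequence $\E\,\tau^t$ then diverges, a contradiction.
The hypotheses of that theorem can be met. Take $n=1$, $f_1(w)=1+w^2$, $w^0=0$,
$\lambda=1/2$ and $\mu$ small. Then $w^t=w^*=0$ for all $t$, and on the plane
$w=0$ the function $\tilde h_t$ is a fixed strongly convex quadratic.

\section{Missing Proofs}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lem:equiv}}

Let $\rho_1,\ldots,\rho_n$ be the residuals of the indices $i\le n$, and let
$\rho_{n+1}=\sqrt n(\ab-\tau)$ and $\rho_{n+2}=\sqrt\ell\,\tau$. Put
$v_i=\frac1n\sqrt{\norm{\nabla f_i(w^t)}^2+1}$ for $i\le n$, and
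$v_{n+1}=1/\sqrt n$, $v_{n+2}=1/\sqrt\ell$. Omit the last coordinate for \TAPS.
Then
\[
\dotprod{v,\rho}=f(w)-f^*,\quad\norm v^2=c_t\quad(\TAPS),\qquad
\dotprod{v,\rho}=f(w),\quad\norm v^2=c_t+1/\ell\quad(\MOTAPS).
\]
Fix $w$. The remaining variables can give arbitrary values to all coordinates of
$\rho$ other than $\rho_{n+1}$, so $\rho$ ranges over the whole hyperplane just
described. On it, the minimum of $\norm\rho^2=2(n+1)h_t$ is
$\dotprod{v,\rho}^2/\norm v^2$. This proves~\eqref{eq:equiv} and the claim about
minimizers.

Let $\phi(w)$ be the minimum in~\eqref{eq:equiv}. Since $h_t$ is convex in the
variables other than $w$, the nonnegative function $h_t-\phi$ vanishes at any
stationary point of $h_t$. So does its gradient, and thus $\nabla\phi(w)=0$.
By~\eqref{eq:equiv}, either $\nabla f(w)=0$ or $w$ minimizes $f$. In both cases
$w$ is stationary for $f$. \qed

\subsection{The contraction factor is nonnegative}

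\begin{lemma}\label{lem:mu}
Let Assumption~\ref{ass:growth} and~\eqref{eq:star} hold, with $\gamma\le1/G$.
Suppose that $\sigma_t=0$ for all $t$, or that the method is \MOTAPS with $G$
from Lemma~\ref{lem:growth} or from the proof of Corollary~\ref{cor:coupled}.
Then either $\mu\le G$, so that $q\ge0$, or $r_t=\sigma_t=0$ for all $t$.
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:step} does not use the sign of $q$. Suppose that all
$\sigma_t=0$. It then gives $r_{t+1}\le qr_t$, so $r_0=0$ implies that all
$r_t=0$. At $t=0$ it is valid for any stepsize, and the stepsize $1/G$ gives
$0\le(1-\mu/G)r_0$. So $r_0>0$ implies $\mu\le G$.

For \MOTAPS, let $u=z^*-z^t$ and
$B_i=h_{i,t}(z^*)-h_{i,t}(z^t)-\dotprod{\nabla h_{i,t}(z^t),u}$. For $i\le n$
the residual $\rho$ vanishes at $z^*$, so, evaluating at $z^t$,
\[
B_i=-\tfrac12\rho^2-\rho\dotprod{\nabla\rho,u}
\le\tfrac12\dotprod{\nabla\rho,u}^2\le\tfrac G2\norm u^2.
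\]
Next, $h_{n+1,t}(z)=\frac12z^\top Az$ with $A\succeq0$, and its growth bound
holds at every $z$. This says $A^2\preceq GA$, so $A\preceq GI$ and
$B_{n+1}=\frac12u^\top Au\le\frac G2\norm u^2$. By~\eqref{eq:star} the mean of
the $B_i$ is at least $\frac\mu2\norm u^2$. Hence $\mu\le G$ unless every
iterate equals $z^*$. In that case $Az^*=0$, so $\sigma=0$.
\end{proof}

Multiplying $h_t$ by $1-\lambda$ scales $\mu$ and $G$ alike, so the lemma also
applies to $\tilde h_t$.

\end{document}
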